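# Privacy against Statistical Matching: The Optimal Noise Level for Every Bounded-Degree Association Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anonymized data traces can be re-identified by matching them to users' statistical profiles, and correlation between users makes this much easier. Earlier work showed that a particular independent obfuscation then fails, and it protected correlated pairs by decorrelating them at a constant noise level. We determine the least noise level needed for privacy, up to constant factors, for every association graph of bounded degree and all sufficiently long traces, under explicit regularity conditions on the dependence. The answer is the cost of breaking the graph into small pieces that each occur many times. The converse holds for all obfuscation schemes, including centralized ones with memory. For $n$ users with binary data, the critical noise level is $n^{-1/s}$ for groups of size $s$, $\log\log n/\log n$ for trees, $(\log\log n/\log n)^{1/q}$ for $q$-dimensional grids, and a constant for expanders. In each case, almost every user has no privacy when the noise is of smaller order.

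**Index Terms:** Information-theoretic privacy, anonymization, obfuscation, inter-user correlation, association graph, hyperfiniteness.

## I. Introduction

Navigation, health and smart-home services collect long traces of user data. Replacing names by pseudonyms does not protect these traces, since an adversary can compare their statistics with each user's known habits. Some samples must also be altered. Each alteration makes the service less useful, so the basic question is how few alterations suffice.

Montazeri *et al.* [1] defined perfect privacy as vanishing mutual information between a user's sample and the adversary's observations. For independent users with $r$ possible data values, Takbiri *et al.* [2] showed that randomized symmetric noise has critical level $n^{-1/(r-1)}$.

Real users are not independent. Takbiri, Houmansadr, Goeckel and Pishro-Nik [3], [4] described their dependence by an association graph. For binary data and groups of size $s$, they showed that the same symmetric noise fails when its level is polynomially smaller than $n^{-1/s}$. For groups of at most two users, [3] obtains perfect privacy by removing the correlation, at a noise level that does not vanish with $n$. Gaussian versions of the attack appear in [5], [6]. These results leave a polynomial gap even for pairs, and they do not give the least noise for a connected network. To our knowledge, no converse covering all obfuscation schemes was known in this setting.

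Here we define a graph parameter $\Psi(G)$ and show that it is the optimal noise level up to constant factors. First, we prove that every scheme needs noise of order $\Psi(G)$ merely to keep the adversary's error probability away from zero for all users. Next, we show that noise of this order makes the leakage smaller than any given constant. The users need not hide their dependence. It suffices to cut the network into pieces and make each piece indistinguishable from many others. Finally, we evaluate $\Psi$ for standard networks.

Several ingredients come from elsewhere. Cutting a graph into isomorphic parts underlies $k$-isomorphism [7] and the theory of hyperfinite graphs [8], [9]. Merging nearby records is microaggregation [10], and ordering them along a space-filling path appears in [11]. Mutual information after shuffling independent messages is studied in [12]. Our converse uses the standard device of a second sample from the posterior [13], a union bound in the spirit of robust asymmetry [14], and the rounding method of Kleinberg and Tardos [15]. All proofs are in the appendices.

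## II. Framework

We follow [3], [4]. There are $n$ users, and $X_u(k)\in\{0,\dots,r-1\}$ is the sample of user $u$ at time $k\le m$. We write $\mathbf X_u$ for the trace of $u$, and $\mathbf X_A$ for the traces of a set $A$. Put $d=r-1$. Logarithms are natural.

*Data Samples Model:* User $u$ has a profile $\mathbf p_u=(p_u(1),\dots,p_u(d))$, with $p_u(0)=1-\sum_{i\ge1}p_u(i)$. The profiles are drawn independently from a fixed density $f_P\le\delta$, and $\mathbf P$ denotes their collection. A hidden random parameter $\theta$, possibly constant, describes the dependence. Given $(\mathbf P,\theta)$, the vectors $(X_u(k))_u$ are i.i.d. over $k$, with marginals $\mathbf p_u$.

*Association Graph:* The graph $G(V,F)$ on the users has maximum degree at most $\Delta$, where $\Delta\ge2$. We use three conditions.

- **(C1) Visible edges.** Given $(\mathbf P,\theta)$, the samples of two non-adjacent users are independent. For adjacent $u,v$, there are $i,j$ such that the indicators of $X_u(k)=i$ and $X_v(k)=j$ have covariance at least $\rho>0$ in absolute value.
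- **(C2) Separation.** Given $\mathbf P$, the traces $\mathbf X_A$ and $\mathbf X_{A'}$ are independent whenever $A,A'$ are disjoint and no edge joins them.
- **(C3) Homogeneity.** We have $X_u(k)=Q(\mathbf p_u,U_u(k))$, where $Q(\mathbf p,t)=\min\{i:p(0)+\dots+p(i)\ge t\}$. The array $\mathbf U$ is independent of $\mathbf P$, and its entries are uniform on $[0,1]$. For each isomorphism $\phi:G[A]\to G[A']$ of induced subgraphs, $(\mathbf U_{\phi(u)})_{u\in A}$ has the same law as $(\mathbf U_u)_{u\in A}$.

The converse uses only (C1). The optimal scheme uses (C2) and (C3), and Theorem 4 dispenses with (C3).

All three conditions can hold on every such graph. Let $\theta$ be a symmetric matrix supported on the edges, independent of $\mathbf P$, with i.i.d. edge entries satisfying $0<\theta_0\le|\theta_{uv}|\le1/(2\Delta)$. Obtain $(U_u(k))_u$ by applying the standard normal distribution function to the coordinates of a fresh $N(0,I+\theta)$ vector. Then (C2) and (C3) hold. If $f_P$ is supported away from the boundary of the simplex, (C1) follows by compactness.

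Under (C1), the degree bound only excludes large cliques. Indeed, by Bessel's inequality a user has at most $r/(16\rho^2)$ pairwise non-adjacent neighbors, so Ramsey's theorem bounds the degree in terms of the clique number.

*Obfuscation Model:* A scheme is any randomized map from $(\mathbf P,\theta,\mathbf X)$ to an array $\mathbf Z$ of the same size and alphabet. Its noise level is
$$a=\frac1{nm}\sum_{u,k}\mathbb P\big(Z_u(k)\ne X_u(k)\big).$$

*Anonymization Model:* An independent uniform permutation $\Pi$ assigns pseudonyms, and $\mathbf Y_{\Pi(u)}=\mathbf Z_u$.

*Adversary Model:* The adversary sees $\mathbf Y$ and knows $G$, $\mathbf P$, the probabilistic model and the scheme. It does not see $\theta$, $\Pi$ or the scheme's randomness. Its computation is unrestricted.

**Definition 1.** The *leakage* of a scheme is $\max_{u,k}I(X_u(k);\mathbf Y\mid\mathbf P)$. The users have *perfect privacy* if the leakage tends to zero as $n\to\infty$.

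**Definition 2.** Let $P_e(u)$ be the least error probability in estimating $X_u(k)$ from $(\mathbf Y,\mathbf P)$, averaged over $k\le m$. User $u$ has *no privacy* if $P_e(u)\to0$. *Almost every user has no privacy* if $\frac1n\sum_uP_e(u)\to0$.

We average over $k$ because a general scheme can erase any one time instant at cost at most $1/m$.

**Definition 3.** For $S\subseteq V$, let $\mathcal C(S)$ be the set of components of $G-S$, which we call *groups*. Let $N_S(C)$ be the number of groups isomorphic to $C$, including $C$. The *fragmentation cost* of $G$ is
$$\Psi(G)=\frac1n\min_{S\subseteq V}\operatorname{cost}(S),\qquad \operatorname{cost}(S)=|S|+\sum_{C\in\mathcal C(S)}|C|\,N_S(C)^{-1/(d|C|)}.$$
With $\partial C$ denoting the set of edges leaving $C$, we also put
$$\psi(G)=\min_{C\text{ connected}}\left\{\frac{|\partial C|}{|C|}+n^{-1/(d|C|)}\right\}.$$

Unless indicated otherwise, constants depend only on $\Delta,r,\rho$ and $f_P$. The symbol $\asymp$ means equality up to constant factors. We write $m_0=288\rho^{-2}\log n$.

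## III. Impact of the Association Graph on Privacy under Arbitrary Obfuscation

**Theorem 1.** Assume (C1) and $m\ge m_0$. For every $\gamma\in(0,1)$ there is $c_\gamma>0$ such that the following hold for every $G$ and every scheme.

1. If $P_e(u)\ge\gamma$ for all $u$, then $a+m^{-1/2}\ge c_\gamma\Psi(G)$.
2. If $P_e(u)\ge\gamma$ for all $u$ in a set $W$, then $a+m^{-1/2}\ge c_\gamma\psi(G)|W|/n$.

In particular, if $a+m^{-1/2}=o(\psi(G))$, then almost every user has no privacy.

*Discussion:* For binary data and groups of size $s$, we have $\psi\asymp n^{-1/s}$. Almost every user therefore has no privacy once $m/n^{2/s}\to\infty$ and $an^{1/s}\to0$. These are the exponents of [3, Theorem 4], now valid against every scheme.

The proof compares the true pseudonym assignment with a second one drawn from the adversary's posterior. Low noise forces the two to differ by a permutation that nearly preserves edges and profiles. Privacy forces this permutation to move users. Random profiles allow both only if the graph can be fragmented cheaply.

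## IV. Achieving Perfect Privacy with the Optimal Noise Level

### A. Homogeneous Dependence

Fix a set $S$ and an integer $K\ge1$. The scheme has three steps.

1. *Silence.* Users in $S$, and users in groups with $N_S(C)<K$, report the constant $0$.
2. *Cluster.* Identify the remaining groups of each isomorphism type through fixed isomorphisms. The profiles of a group of size $s$ then form a point of $[0,1]^{ds}$. Partition the groups of each type into clusters of at least $K$ nearby points, as in Lemma 6. Choose a leader in each cluster.
3. *Imitate.* Each clustered group $C$ privately draws $\widetilde{\mathbf U}_C$ from the conditional law of $\mathbf U_C$ given $(\mathbf X_C,\mathbf P)$. User $u\in C$ reports $Z_u(k)=Q(\mathbf p_{u^*},\widetilde U_u(k))$, where $u^*$ is its counterpart in the leader.

The first two steps use only the public information $G$ and $\mathbf P$. Data are shared only within a group. If $\mathbf U$ is i.i.d. over time, the third step can be run one sample at a time.

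**Theorem 2.** Assume (C2) and (C3). For every $m$, this scheme has leakage at most $d\Delta^2/K$ and noise level
$$a\le\frac{|S|}{n}+\frac{8d^2}{n}\sum_{C\in\mathcal C(S)}|C|\left(\frac K{N_S(C)}\right)^{1/(d|C|)}.\tag{1}$$

Let $a^*_\varepsilon(G,m)$ be the infimum of the noise levels of all schemes with leakage at most $\varepsilon$. Let $\gamma_0=\mathbb E[1-\max_ip_u(i)]>0$ be the adversary's error probability without observations. The following is our main result.

**Theorem 3.** Assume (C1)–(C3). There are constants $c,c'>0$ such that, for every graph $G$ of maximum degree at most $\Delta$, every $m\ge m_0$ and every $0<\varepsilon\le\gamma_0^2/2$,
$$c\,\Psi(G)-m^{-1/2}\ \le\ a^*_\varepsilon(G,m)\ \le\ c'\varepsilon^{-1/d}\,\Psi(G).$$
Moreover, a set $S$ with expected cost $O(n\Psi(G))$ can be found in randomized polynomial time.

*Discussion:* For fixed $\varepsilon$, we obtain $a^*_\varepsilon\asymp\Psi(G)$ as soon as $m\ge\max\{m_0,4(c\Psi(G))^{-2}\}$. Perfect privacy is achievable with any noise budget $a_n$ such that $a_n/\Psi(G_n)\to\infty$. For $m\ge m_0$, perfect privacy with vanishing noise is possible **if and only if** $\Psi(G_n)\to0$. Some restriction on $m$ is necessary, since independent users with short traces need no noise at all [1].

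### B. Arbitrary Joint Distributions

Let $\operatorname{sep}_G(s)$ be the least fraction of vertices whose removal leaves components of size at most $s$.

**Theorem 4.** Assume only (C2), and let $\theta$ be constant, so that the users and the adversary know the entire joint distribution. For every $m$, there is a scheme with leakage $O(n^{-1/2})$ and
$$a\le\operatorname{sep}_G\!\left(\frac{\log\log n}{2\log r}\right)+O\!\left(\frac1{\log n}\right).$$

*Discussion:* This bound vanishes for groups of bounded size, for trees and for planar graphs. Thus the constant noise level of [3, Theorem 5] can be avoided once different groups coordinate their target distributions. Under (C3), binary pairs need only noise of order $n^{-1/2}$, times an arbitrarily slowly growing factor.

## V. Privacy for Specific Association Graphs

### A. Critical Noise Levels

Put $\ell=\log n/\log\log n$.

**Theorem 5.** For every $G$,
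$$e^{-1}\operatorname{sep}_G(\log n)\ \le\ \Psi(G)\ \le\ \operatorname{sep}_G\!\left(\frac{\ell}{4d\Delta}\right)+O\!\left(\frac1{\log n}\right).\tag{2}$$
Under (C2) and (C3), a noise level of the form on the right achieves leakage $O(n^{-1/4})$. Every connected graph has $\psi=\Omega(1/\ell)$, and every planar graph has $\Psi=O(\ell^{-1/2})$. For fixed $s$, $q$ and $h>0$, the following orders hold, with constants that may depend on these parameters.

| Association graph | Order of both $\Psi$ and $\psi$ |
|---|---|
| Disjoint connected groups of size $s$ | $n^{-1/(ds)}$ |
| Any tree | $\log\log n/\log n$ |
| The grid $\{1,\dots,n^{1/q}\}^q$ | $(\log\log n/\log n)^{1/q}$ |
| Expander: $\lvert\partial C\rvert\ge h\lvert C\rvert$ whenever $\lvert C\rvert\le\log n$ | $1$ |

*Discussion:* Connectivity alone raises the required noise from a negative power of $n$ to order at least $\log\log n/\log n$. For connected graphs, the term $m^{-1/2}$ in Theorem 1 is already negligible at $m=(\log n)^2$. On an expander, no scheme with vanishing noise protects a positive fraction of the users.

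### B. Necessity of Uneven and Joint Obfuscation

Our scheme places heavy noise on a few users and requires associates to cooperate. Neither feature can be removed in general.

**Proposition 1.** Assume (C1), $m\ge m_0$, and that $G$ is connected. If a scheme never alters more than a fraction $\rho/20$ of any one trace and has $a\to0$, then almost every user has no privacy.

**Proposition 2.** There is a binary model on disjoint triangles, satisfying (C1)–(C3), with the following property. Suppose each user passes its own trace through a separate memoryless channel. The channels may be chosen secretly, jointly, and with knowledge of $\mathbf P$, but without seeing the data. If the traces are infinitely long, then $\frac1n\sum_uP_e(u)=O(\sqrt a)$.

In this model, separate memoryless channels need constant noise, whereas joint obfuscation has critical level $n^{-1/3}$.

## VI. Conclusion

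For long traces, the noise needed to protect correlated users is governed by how cheaply their association graph breaks into small repeated pieces. Silencing a separator and letting similar pieces imitate one another is optimal up to constant factors among all schemes. We have not determined the sharp constants or the optimal order without (C3). Short traces, large cliques and dependence over time also lie outside our characterization.

## Appendix A: A Covering Program Equivalent to $\Psi$

Put $\Lambda=\Delta^2$. An *embedding* of a connected set $C$ is an injection $\phi:C\to V$ preserving adjacency and non-adjacency. Let $M(C)$ count the sets $A\subseteq V$ with $G[A]\cong G[C]$, and put
$$\eta(C)=M(C)^{-1/(d|C|)}\le1 .$$

**Lemma 1.** Let $C$ be connected, with $|C|=s$.

(a) Each vertex lies in at most $\Lambda^s$ connected sets of size $s$. Hence $\eta(C)\ge n^{-1/(ds)}/\Lambda$.

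(b) At most $\Delta^{s-1}$ embeddings of $C$ take a given value at a given vertex. There are at most $M(C)(2\Delta)^s$ embeddings in all.

(c) If $A\subseteq C$ is connected, then $\eta(A)\le\Lambda\eta(C)$.

*Proof.* (a) Traversing a spanning tree exhibits the set as the range of a walk of length $2(s-1)$ from the given vertex. It follows that $M(C)\le n\Lambda^s$.

(b) Along a spanning tree, each further vertex has at most $\Delta$ possible images. Each of the $M(C)$ image sets offers $s\le2^s$ choices for the first vertex.

(c) Every copy of $C$ contains a copy of $A$. By (a), each copy of $A$ lies in at most $\Lambda^s$ copies of $C$. Thus $M(C)\le\Lambda^sM(A)$, and $\eta(A)\le M(A)^{-1/(ds)}\le\Lambda\eta(C)$. ∎

Give each connected set the weight $w(C)=|\partial C|+|C|\eta(C)$. For $W\subseteq V$, define
$$\tau(W)=\min\Big\{\sum_Cx_Cw(C):\ x_C\ge0,\ \sum_{C\ni u}x_C\ge1\text{ for all }u\in W\Big\}.$$
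Lemma 1(a) gives $w(C)\ge|C|\psi(G)/\Lambda$. Therefore
$$\tau(W)\ge|W|\psi(G)/\Lambda.\tag{3}$$

**Lemma 2.** $\tau(V)/(2\Delta+1)\le n\Psi(G)\le8\Lambda^3\tau(V)$.

*Proof.* For the first inequality, cover $V$ by the singletons of $S$ and the groups of $G-S$. Each singleton has weight at most $\Delta+1$. The groups have at most $\Delta|S|$ boundary edges in total, and $M(C)\ge N_S(C)$.

For the second inequality, let $x$ be optimal for $\tau(V)$.

*Step 1: Rounding.* Give each set $C$ an independent exponential clock of rate $x_C$. Let $T(u)$ be the first set containing $u$ to ring. The covering constraint gives $\mathbb P(T(u)=C)\le x_C$.

An edge $uv$ has $T(u)\ne T(v)$ only if the first set meeting $\{u,v\}$ contains just one of its endpoints. This has probability at most $\sum_{C:\,uv\in\partial C}x_C$. Let $S$ consist of the endpoints of all edges with $T(u)\ne T(v)$. Then
$$\mathbb E\Big[|S|+\sum_u\eta(T(u))\Big]\le2\tau(V).$$
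The map $T$ is constant on each $C\in\mathcal C(S)$, so $C\subseteq T(u)$ for $u\in C$. By Lemma 1(c), the quantity
$$R=|S|+\sum_{C\in\mathcal C(S)}|C|\eta(C)$$
satisfies $\mathbb ER\le2\Lambda\tau(V)$.

*Step 2: From copies in $G$ to groups of $G-S$.* Consider an isomorphism type with $s$ vertices that occurs $N\ge1$ times as a group and $M$ times as an induced subgraph of $G$. With $\alpha=1/(ds)$ and $\lambda=2\Lambda$, we have
$$N^{1-\alpha}\le\lambda\,(N+\lambda^{-s}M)\,M^{-\alpha}.$$
Indeed, if $N\ge\lambda^{-s}M$, then $N^{-\alpha}\le\lambda M^{-\alpha}$. Otherwise $N^{1-\alpha}\le(\lambda^{-s}M)^{1-\alpha}\le\lambda^{1-s}M^{1-\alpha}$.

Multiplying by $s$ and summing over types gives
$$\operatorname{cost}(S)\le\lambda R+\lambda\sum_{A\text{ connected}}|A|\lambda^{-|A|}\eta(A).$$
By Lemma 1(a), the sets $A$ meeting $S$ contribute at most $|S|\sum_{j\ge1}j2^{-j}=2|S|$ to the last sum. Every other $A$ lies inside one group. By Lemma 1(a) and (c), the sets inside a group $C$ contribute at most
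$$\Lambda\eta(C)\sum_{u\in C}\sum_{A\ni u}\lambda^{-|A|}\le\Lambda|C|\eta(C).$$
The last sum is thus at most $\Lambda R$. Hence $\operatorname{cost}(S)\le4\Lambda^2R$, and $\mathbb E\operatorname{cost}(S)\le8\Lambda^3\tau(V)$. ∎

## Appendix B: Proof of Theorem 1

For an embedding $\phi$ of $C$, put
$$\operatorname{dis}(\phi)=\sum_{u\in C}\|\mathbf p_u-\mathbf p_{\phi(u)}\|_1.$$
Call $\phi$ *near* if the graph distance between $\phi(C)$ and $C$ is at most $2$. Given $\kappa>0$, call $C$ *lucky* if it has an embedding $\phi$ without fixed points such that either

- $\operatorname{dis}(\phi)\le\kappa|C|\eta(C)$, or
- $\phi$ is near and $\operatorname{dis}(\phi)\le\kappa|C|$.

This event depends only on $\mathbf P$.

**Lemma 3.** There is $\kappa=\kappa(\gamma)>0$ such that each user belongs to a lucky set with probability at most $\gamma/4$.

*Proof.* Suppose $|A|=j$ and $\phi(A)\cap A=\emptyset$. Condition on the profiles in $\phi(A)$ and use the volume of an $\ell_1$ ball in $\mathbb R^{dj}$. With $b=2e\delta^{1/d}$, this gives
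$$\mathbb P\Big(\sum_{u\in A}\|\mathbf p_u-\mathbf p_{\phi(u)}\|_1\le tj\Big)\le\delta^j\frac{(2tj)^{dj}}{(dj)!}\le(bt)^{dj}.\tag{4}$$
Let $|C|=s$, and assume $3b\kappa\le1$.

An embedding that is not near has image disjoint from $C$. By (4) and Lemma 1(b), such embeddings make $C$ lucky with probability at most
$$M(C)(2\Delta)^s\big(b\kappa\eta(C)\big)^{ds}\le(2\Delta b\kappa)^s.$$

A near embedding sends some vertex of $C$ to one of at most $s(1+\Delta^2)$ vertices. There are thus at most $s^2(1+\Delta^2)\Delta^{s-1}\le(2\Lambda)^s$ near embeddings. Fix one without fixed points. The graph on $C$ joining $u$ to $\phi(u)$ whenever $\phi(u)\in C$ has no loops and maximum degree at most two. It has an independent set $A$ with $|A|\ge s/3$, and then $\phi(A)\cap A=\emptyset$. By (4),
$$\mathbb P(\operatorname{dis}(\phi)\le\kappa s)\le(3b\kappa)^{s/3}.$$

So $C$ is lucky with probability at most $2\big(2\Lambda(3b\kappa)^{1/3}\big)^s$. Summing over the sets containing a given user gives at most $2\sum_{s\ge1}\big(2\Lambda^2(3b\kappa)^{1/3}\big)^s$. This is below $\gamma/4$ for small $\kappa$. ∎

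**Lemma 4.** Assume (C1) and $m\ge m_0$. For every scheme there are a random permutation $\pi$ of $V$ and a random set $B\subseteq V$, defined jointly with $\mathbf P$, with the following properties.

(a) For distinct $u,v\notin B$, we have $uv\in F$ if and only if $\pi(u)\pi(v)\in F$.

(b) $\mathbb E|B|=O_\gamma\big(n(a+m^{-1/2})\big)$ and $\mathbb E\sum_u\|\mathbf p_u-\mathbf p_{\pi(u)}\|_1\le n(4a+dm^{-1/2})$.

(c) $\mathbb P(u\in B\text{ or }\pi(u)\ne u)\ge P_e(u)-\gamma/2$ for every $u$.

*Proof.* Given $(\mathbf P,\mathbf Y)$, draw a conditionally independent copy $(\theta',\mathbf X',\mathbf Z',\Pi')$ of $(\theta,\mathbf X,\mathbf Z,\Pi)$. Both tuples have the same joint law with $(\mathbf P,\mathbf Y)$. Put $\pi=(\Pi')^{-1}\circ\Pi$, so that $\mathbf Z'_{\pi(u)}=\mathbf Z_u$.

Let $h_u$ be the fraction of times at which $\mathbf X_u$ and $\mathbf X'_{\pi(u)}$ differ. By the triangle inequality, $h_u$ is at most the altered fraction of $\mathbf X_u$ plus the altered fraction of $\mathbf X'_{\pi(u)}$. Since $\pi$ is a bijection,
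$$\mathbb E\sum_uh_u\le2na.\tag{5}$$

Let $\mathcal E$ be the event that all empirical one-user and two-user frequencies of $\mathbf X$ are within $\rho/12$ of their means given $(\mathbf P,\theta)$, and likewise for $\mathbf X'$ given $(\mathbf P,\theta')$. Hoeffding's inequality and $m\ge m_0$ give
$$\mathbb P(\mathcal E^c)\le4n^2r^2e^{-m\rho^2/72}\le4r^2e^{-m\rho^2/144}=O(m^{-1/2}).$$
Let $t=\min\{\rho/10,\gamma/2\}$. Put $B=\{u:h_u>t\}$ on $\mathcal E$, and $B=V$ otherwise.

(a) We may assume $\mathcal E$. For a pair of traces, consider the largest absolute empirical covariance between their state indicators. In both $\mathbf X$ and $\mathbf X'$, this statistic is at least $3\rho/4$ on edges and at most $\rho/4$ on non-edges. For $u,v\notin B$, its values on $(\mathbf X_u,\mathbf X_v)$ and $(\mathbf X'_{\pi(u)},\mathbf X'_{\pi(v)})$ differ by at most $2(h_u+h_v)<\rho/2$.

(b) The first bound follows from (5) and Markov's inequality. Writing hats for empirical profiles, we have
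$$\|\mathbf p_u-\mathbf p_{\pi(u)}\|_1\le\|\mathbf p_u-\hat{\mathbf p}_u\|_1+2h_u+\|\hat{\mathbf p}'_{\pi(u)}-\mathbf p_{\pi(u)}\|_1.$$
Sum over $u$, reindex the last term by $\pi$, and use (5) together with $\mathbb E\|\hat{\mathbf p}_u-\mathbf p_u\|_1\le d/(2\sqrt m)$.

(c) The trace $\mathbf X'_u$ is a randomized estimate of $\mathbf X_u$ from $(\mathbf P,\mathbf Y)$, so its expected error fraction is at least $P_e(u)$. If $u\notin B$ and $\pi(u)=u$, this fraction equals $h_u\le\gamma/2$. ∎

*Proof of Theorem 1.* Suppose $P_e(u)\ge\gamma$ for all $u\in W$. Call the components of the subgraph induced by $\{u\notin B:\pi(u)\ne u\}$ *pieces*. By Lemma 4(a), $\pi$ restricts to an embedding without fixed points on each piece.

The *tiles* are the singletons of $B$ and the pieces that are not lucky. By Lemmas 3 and 4(c), each $u\in W$ lies in a tile with probability at least $\gamma/4$. Hence
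$$x_C=\frac4\gamma\,\mathbb P(C\text{ is a tile})$$
is feasible for $\tau(W)$.

We now bound the total weight of the tiles. The singletons contribute at most $(\Delta+1)|B|$. Let $C$ be a piece that is not lucky.

- Suppose an edge $uv$ leaves $C$, with $u\in C$ and $v\notin B$. Then $\pi(v)=v$, so $\pi(u)$ is adjacent to $v$, and $\pi|_C$ is near. Therefore $w(C)\le(\Delta+1)|C|\le(\Delta+1)\operatorname{dis}(\pi|_C)/\kappa$.
- Otherwise every edge of $\partial C$ ends in $B$, and $w(C)\le|\partial C|+\operatorname{dis}(\pi|_C)/\kappa$. These pieces have at most $\Delta|B|$ boundary edges in total.

Consequently, by Lemma 4(b),
$$\tau(W)\le\frac4\gamma\,\mathbb E\Big[(2\Delta+1)|B|+\frac{\Delta+1}\kappa\sum_u\|\mathbf p_u-\mathbf p_{\pi(u)}\|_1\Big]=O_\gamma\big(n(a+m^{-1/2})\big).$$
Part 1 follows from Lemma 2 with $W=V$, and part 2 follows from (3). The final assertion follows by applying part 2 to $W=\{u:P_e(u)\ge\gamma\}$ for each fixed $\gamma$. ∎

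## Appendix C: Proofs of Theorems 2–4

**Lemma 5.** Assume (C2), and condition on $\mathbf P$. Suppose that:

- some groups of $G-S$ are arranged in clusters of at least $K$ groups each;
- each clustered group $C$ computes $\mathbf Z_C$ from $\mathbf X_C$ and private randomness;
- within a cluster, the outputs have the same law under fixed orderings of the users;
- all other users report $0$.

Then $I(X_u(k);\mathbf Y)\le d\Delta^2/K$ for all $u$ and $k$, including the silenced users.

*Proof.* By (C2), the outputs of the clustered groups are independent. Let $\mathcal J$ be the set of clustered groups that contain $u$ or a neighbor of $u$. Then $|\mathcal J|\le\Delta$. Again by (C2),
$$f_i(\mathbf Z)=\mathbb P(X_u(k)=i\mid\mathbf Z)-p_u(i)$$
depends only on the outputs of the groups in $\mathcal J$. It has mean zero, and $\mathbb Ef_i^2\le p_u(i)(1-p_u(i))$.

Let $\sigma$ permute the groups within each cluster, and put $(\sigma\mathbf Z)_C=\mathbf Z_{\sigma(C)}$. Then $\sigma\mathbf Z$ has the law of $\mathbf Z$. Since $\Pi$ is uniform, $(\sigma\mathbf Z,\mathbf Y)$ has the law of $(\mathbf Z,\mathbf Y)$. Let $\bar f_i$ be the average of $f_i(\sigma\mathbf Z)$ over all such $\sigma$. Then
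$$\mathbb P(X_u(k)=i\mid\mathbf Y)-p_u(i)=\mathbb E[f_i\mid\mathbf Y]=\mathbb E[\bar f_i\mid\mathbf Y].$$

If $\sigma(\mathcal J)$ and $\sigma'(\mathcal J)$ are disjoint, then $f_i(\sigma\mathbf Z)$ and $f_i(\sigma'\mathbf Z)$ are independent. For independent uniform $\sigma,\sigma'$, these two sets meet with probability at most $\Delta^2/K$. Cauchy–Schwarz then gives $\mathbb E\bar f_i^2\le(\Delta^2/K)\mathbb Ef_i^2$.

Bounding relative entropy by $\chi^2$-divergence and applying Jensen's inequality, we conclude that
$$I(X_u(k);\mathbf Y)\le\sum_{i=0}^d\frac{\mathbb E\bar f_i^2}{p_u(i)}\le\frac{\Delta^2}K\sum_{i=0}^d(1-p_u(i))=\frac{d\Delta^2}K.\qquad∎$$

**Lemma 6.** Any $N\ge K$ points of $[0,1]^D$ can be partitioned into clusters of size at least $K$ so that the sum, over all points, of the $\ell_\infty$ diameter of the point's cluster is at most $8N(K/N)^{1/D}$.

*Proof.* Let $L=\lfloor(N/K)^{1/D}\rfloor$. Divide the cube into $L^D$ cells of side $1/L$, listed in a back-and-forth order in which consecutive cells share a face. Sort the points by cell, and cut the list into $\lfloor N/K\rfloor$ consecutive blocks with sizes in $[K,2K)$.

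A block whose first and last cells are $j$ positions apart has diameter at most $(j+1)/L$. These values of $j$ sum to at most $L^D\le N/K$. The required sum is therefore at most $2K(2N/K)/L\le8N(K/N)^{1/D}$. ∎

*Proof of Theorem 2.* Given $\mathbf P$, the pair $(\mathbf X_C,\widetilde{\mathbf U}_C)$ has the law of $(\mathbf X_C,\mathbf U_C)$. By (C3), $\mathbf Z_C$ has the law of the leader's true traces. Lemma 5 now bounds the leakage.

We also have $X_u(k)=Q(\mathbf p_u,\widetilde U_u(k))$. A sample is therefore altered only when $\widetilde U_u(k)$ falls between corresponding thresholds of $Q(\mathbf p_u,\cdot)$ and $Q(\mathbf p_{u^*},\cdot)$. This has probability at most $d^2\|\mathbf p_u-\mathbf p_{u^*}\|_\infty$.

Apply Lemma 6 with $D=ds$ to each clustered type of size $s$. A silenced group contributes at most $|C|$ to $na$, which is covered by its term in (1) because $N_S(C)<K$. ∎

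*Proof of Theorem 3.* If the leakage is at most $\varepsilon$, Pinsker's inequality gives $P_e(u)\ge\gamma_0-\sqrt{\varepsilon/2}\ge\gamma_0/2$ for every $u$. Theorem 1 yields the lower bound. For the upper bound, use Theorem 2 with an optimal $S$ and $K=\lceil d\Delta^2/\varepsilon\rceil$. Then (1) is at most $8d^2K^{1/d}\Psi(G)$.

For the algorithm, Lemma 1(a) gives $w(C)\ge|C|/(e\Lambda)$ whenever $|C|>\log n$. Replacing such sets by their singletons increases $\tau(V)$ by at most a constant factor. The remaining linear program has polynomially many variables, by Lemma 1(a). Each $M(C)$ can be computed by checking the at most $n\Delta^{|C|-1}$ candidate maps from Lemma 1(b), and it suffices to know the weights within a factor of two. Solve this program and round the solution as in Lemma 2. ∎

*Proof of Theorem 4.* Let $s=\log\log n/(2\log r)$, and silence a set attaining $\operatorname{sep}_G(s)$. Order the users in each group. The law of one joint sample of a group is a vector with at most $r^s=\sqrt{\log n}$ entries.

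Put two groups in the same class if they have the same size and their vectors agree after rounding down to multiples of $(\log n)^{-2}$. There are at most $s(1+\log^2n)^{\sqrt{\log n}}=n^{o(1)}$ classes. Silence the classes with fewer than $K=\lceil\sqrt n\rceil$ groups. They contain at most $n^{1/2+o(1)}$ users.

Each remaining class is a cluster. At each time independently, every group converts its joint sample to one with its leader's law, using a maximal coupling. The sample changes with probability at most $(\log n)^{-3/2}$. Lemma 5 bounds the leakage. ∎

## Appendix D: Proofs for Section V

*Proof of Theorem 5.* In $\operatorname{cost}(S)$, each user in $S$ or in a group larger than $\log n$ contributes at least $1/e$. Removing all these users proves the left side of (2).

For the right side, let $s=\ell/(4d\Delta)$ and take $S$ attaining $\operatorname{sep}_G(s)$. For large $n$, there are at most $s(s+1)^{\Delta s}\le sn^{1/4}$ types of group. Add to $S$ all groups whose type occurs fewer than $\sqrt n$ times. This adds at most $s^2n^{3/4}$ users. With $K=\lfloor n^{1/4}\rfloor$, each remaining group satisfies
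$$(K/N_S(C))^{1/(d|C|)}\le n^{-1/(4ds)}=(\log n)^{-\Delta}.$$
This proves (2) and, by Theorem 2, the leakage claim.

By (3) and Lemma 2, $\psi=O(\Psi)$. For the table, it therefore suffices to bound $\Psi$ from above and $\psi$ from below.

*Groups of size $s$.* There are boundedly many types, so $S=\emptyset$ gives $\Psi=O(n^{-1/(ds)})$. A connected set is either a whole group or has a boundary edge. Hence $\psi\ge\min\{1/s,n^{-1/(ds)}\}$.

*Grids.* Deleting the vertices with a coordinate divisible by $\lfloor s^{1/q}\rfloor+1$ gives $\operatorname{sep}_G(s)\le qs^{-1/q}$. By (2), $\Psi=O(\ell^{-1/q})$.

For the lower bound, let $n$ be large. A set $C$ with $|C|\le2q\ell$ contains no full axis-parallel line, so each such line meeting $C$ contributes a boundary edge. By the Loomis–Whitney inequality [16], some projection of $C$ along a coordinate axis has at least $|C|^{1-1/q}$ points. Thus $|\partial C|/|C|\ge(2q\ell)^{-1/q}$. Every larger set has $n^{-1/(d|C|)}\ge(\log n)^{-1/(2q)}\ge\ell^{-1/q}$.

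*Connected graphs and trees.* In a connected graph, $|\partial C|\ge1$ for $C\ne V$. The preceding calculation with $q=1$ gives $\psi=\Omega(1/\ell)$. In a rooted tree, repeatedly delete a deepest vertex whose current subtree has more than $s$ vertices, and set that subtree aside. This gives $\operatorname{sep}_G(s)\le1/s$, so $\Psi=O(1/\ell)$.

*Planar graphs.* Lipton and Tarjan [17] proved that $\operatorname{sep}_G(s)=O(s^{-1/2})$. Apply (2).

*Expanders.* The definitions give $\psi\ge\min\{h,1/e\}$ and $\Psi\le1$. ∎

*Proof of Proposition 1.* In the proof of Lemma 4 we now have $h_u\le\rho/10$ for every $u$. The argument for part (a) shows that $\pi$ is an automorphism of $G$ on $\mathcal E$.

Each component $C$ of the set of moved users either has a fixed neighbor or equals $V$. In both cases $\pi|_C$ is near, so $|C|\le\operatorname{dis}(\pi|_C)/\kappa$ unless $C$ is lucky. Using $\mathbf X'_u$ as an estimate gives $P_e(u)\le\mathbb Eh_u+\mathbb P(\pi(u)\ne u)$. Hence
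$$\frac1n\sum_uP_e(u)\le2a+\mathbb P(\mathcal E^c)+\frac\gamma4+\frac{4a+dm^{-1/2}}{\kappa(\gamma)}.$$
Let $n\to\infty$, and then $\gamma\to0$. ∎

*Proof of Proposition 2.* Let $p_u=p_u(1)$ be uniform on $[1/8,3/8]$. Independently for each triangle and time, the three users share one uniform variable $U$ with probability $1/2$, and otherwise use independent ones. Conditions (C1)–(C3) hold.

For a triangle with $p_1<p_2<p_3$, the mixed central moments are
$$\mu_{ij}=\tfrac12p_i(1-p_j)\quad(i<j),\qquad\mu_{123}=\tfrac12p_1(1-2p_2)(1-p_3).$$
Therefore
$$\frac{\mu_{123}^2}{\mu_{12}\mu_{13}\mu_{23}}=\frac{2(1-2p_2)^2}{p_2(1-p_2)},\tag{6}$$
which is strictly decreasing in $p_2$ on $[1/8,3/8]$.

Condition on the profiles and channels. A binary channel has $\mathbb E[Z_u(k)\mid X_u(k)]=\alpha_u+\beta_uX_u(k)$. Each moment above is multiplied by the $\beta_u$ of the users involved, so (6) is unchanged if no $\beta_u$ is zero. The error probability $a_u$ of the channel is at least $(1-\beta_u)/8$. Hence $a_u<1/8$ implies $\beta_u>0$.

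From infinite traces, the adversary finds every triple with three nonzero covariances. Such a triple is a true triangle, and (6) almost surely identifies which one. Ordering its traces by frequency then identifies its users, provided that all three have $a_u\le t<1/8$ and their profiles are more than $2t$ apart.

The expected fraction of triangles violating these conditions is at most $3a/t+O(t)$. Estimating $X_u(k)$ by the identified report thus gives average error at most $a+3a/t+O(t)$. Optimizing over $t\in(0,1/8)$ proves the claim. ∎
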